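# A short proof of the central limit theorem and the law of the iterated logarithm for the integrated squared error of wavelet density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a square integrable density, and let $\phi$ have orthonormal integer translates, with $\sum_k|\phi(\cdot-k)|$ bounded. We prove that the integrated squared error of the projection estimator of $f$ at level $j_n$ satisfies the central limit theorem if $j_n\to\infty$ and $2^{j_n}/n\to0$, and the law of the iterated logarithm if $2^{j_n}\asymp n^\delta$ with $0<\delta<1$. Giné and Madych obtained these limit laws for $f\in L^p$, $p>2$. Here both follow, for $p=2$ as well, from one variance bound for the times of a Skorokhod embedding.

*Keywords:* Wavelet projections; Integrated squared error; Skorokhod embedding

## 1. Introduction

The integrated squared error of a linear density estimator is a quadratic function of the empirical measure, and its fluctuations are essentially those of a degenerate $U$-statistic whose kernel changes with the sample size. For convolution kernel estimators, its central limit theorem (CLT) is due to Hall (1984) and its law of the iterated logarithm (LIL) to Giné and Mason (2004). The wavelet versions are due to Zhang and Zheng (1999) and Lu (2013), for bounded densities with some additional regularity. Giné and Madych (2014) showed that $f\in L^p$ for some $p>2$ is enough, for rapidly decaying scaling functions.

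As these authors observed, the bias plays no role for projection estimators. If $f_n$ takes values in a closed subspace of $L^2$ and $Ef_n$ is the orthogonal projection of $f$ onto it, then $\|f_n-f\|_2^2$ and $\|f_n-Ef_n\|_2^2$ differ by a constant, so that

$$
I_n:=\|f_n-f\|_2^2-E\|f_n-f\|_2^2=\|f_n-Ef_n\|_2^2-E\|f_n-Ef_n\|_2^2. \tag{1}
$$

The existing proof of the LIL for $I_n$ is nevertheless long. Following Giné and Mason, Lu truncates the domain of integration, passes to a Gaussian chaos by the Komlós–Major–Tusnády approximation, and applies a moderate deviation theorem for weighted chi-square variables. The remainders and the blocking require the Giné–Latała–Zinn exponential inequality, decoupling and Montgomery-Smith's maximal inequality. Giné and Madych extend the earlier proofs by a new computation of the limiting variance and by convolution inequalities that replace the boundedness of $f$.

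This note gives a proof that needs none of these tools. Apart from elementary facts, it uses only the Skorokhod embedding of martingales and the reflection principle. We assume that $f\in L^2$, that the integer translates of $\phi$ are orthonormal, and that $\sum_k|\phi(\cdot-k)|$ is bounded. We obtain the CLT when $j_n\to\infty$ and $2^{j_n}/n\to0$, and the LIL when $2^{j_n}\asymp n^\delta$ for some $0<\delta<1$ (Theorem 1). The assumption on $f$ cannot be weakened, since otherwise $\|f_n-f\|_2=\infty$. It admits, for example, the density proportional to $x^{-1/2}/\log(1/x)$ on $(0,1/2)$, which is in no $L^p$ with $p>2$.

The idea is as follows. At level $j$, the normalized off-diagonal part of $I_n$ has the law of a Brownian motion at a random time $T$, and $E(T-1)^2\le C(2^j/n+\omega_j^2)$, where $\omega_j=\sup_k\int f|\phi_{jk}|$. A Bessel-type inequality gives $\sum_j\omega_j^2<\infty$ for every $f\in L^2$. Chebyshev's inequality is therefore strong enough for the Borel–Cantelli lemma, and the only exponential bounds needed are those for Brownian motion.

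Several ingredients are borrowed. The martingale and the type of moment bounds in Section 3 are those of Hall (1984). Deriving an LIL from a martingale embedding goes back to Strassen (1967), and our control of the embedding times follows the method of Heyde and Brown (1970). Li, Cai and Hu (2026) use the same embedding for martingalized $U$-statistics. The independent blocks in the lower bound are those of Giné and Mason (2004) and Lu (2013). For related weak limit theorems with wavelet kernels, see Robins et al. (2016) and Döbler, Kasprzak and Peccati (2022).

## 2. Two properties of wavelet projection kernels

Throughout, $\phi:\mathbb R\to\mathbb R$ is a Borel function such that

(a) the functions $\phi(\cdot-k)$, $k\in\mathbb Z$, are orthonormal in $L^2(\mathbb R)$, and

(b) $\Theta:=\operatorname{ess\,sup}_x\sum_k|\phi(x-k)|<\infty$.

The standard scaling functions of Giné and Madych (2014) satisfy both conditions; see property (c) in their Section 2. After changing $\phi$ on a null set, we may assume that the sum in (b) is at most $\Theta$ for every $x$. Then $\|\phi\|_\infty\le\Theta$ and, integrating the sum over $[0,1]$, $\|\phi\|_1\le\Theta$. For $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, $j\ge0$, this gives

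$$
\sum_k|\phi_{jk}(x)|\le\Theta2^{j/2},\qquad \|\phi_{jk}\|_1\le\Theta2^{-j/2}. \tag{2}
$$

Let $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$ be the projection kernel. It is symmetric, and $K(x+1,y+1)=K(x,y)$. By (a),

$$
\int K^2(x,y)\,dy=\sum_k\phi^2(x-k)\le\Theta^2,\qquad \int_0^1\!\int_{\mathbb R}K^2(x,y)\,dy\,dx=\|\phi\|_2^2=1. \tag{3}
$$

The first lemma identifies the limiting variance. The limit is due to Zhang and Zheng (1999) for regular $f$. Giné and Madych (2014) removed the regularity by a Riemann–Lebesgue argument. We give a direct proof.

**Lemma 1.** *For every $f\in L^2(\mathbb R)$,*

$$
\lim_{N\to\infty}N\iint K^2(Nx,Ny)f(x)f(y)\,dx\,dy=\int f^2 .
$$

**Proof.** Set $B_N(f,g)=N\iint K^2(Nx,Ny)f(x)g(y)\,dx\,dy$. By (3) and the Cauchy–Schwarz inequality, $|B_N(f,g)|\le\Theta^2\|f\|_2\|g\|_2$ for all $N$. So we may assume that $f$ is continuous with compact support. Split the $x$-axis into the intervals $[k/N,(k+1)/N)$ and substitute $x=(k+u)/N$, $y=(k+w)/N$ to obtain

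$$
B_N(f,f)=\int_0^1\!\int_{\mathbb R}K^2(u,w)\Big[\frac1N\sum_kf\Big(\frac{k+u}N\Big)f\Big(\frac{k+w}N\Big)\Big]dw\,du .
$$

The bracket is bounded uniformly in $u$, $w$ and $N\ge1$. For fixed $u$ and $w$ it tends to $\int f^2$, by uniform continuity and convergence of Riemann sums. The lemma follows from (3) by dominated convergence. ∎

The second lemma takes the place of boundedness or higher integrability of $f$. Its proof is the usual almost-orthogonality argument.

**Lemma 2.** *Let $0\le f\in L^2(\mathbb R)$ and $\omega_j=\sup_k\int f|\phi_{jk}|$. Then $\sum_{j\ge0}\omega_j^2\le6\Theta^2\|f\|_2^2$.*

**Proof.** Choose any integers $k_0,\dots,k_J$, and put $e_j=|\phi_{jk_j}|$ and $c_j=\int fe_j$. For $i\le j$, (2) gives $\int e_ie_j\le\|e_i\|_\infty\|e_j\|_1\le\Theta^22^{-(j-i)/2}$. Since $c_ic_j\le(c_i^2+c_j^2)/2$ and $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, we have $\|\sum c_je_j\|_2^2\le6\Theta^2\sum c_j^2$. Hence

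$$
\sum c_j^2=\int f\sum c_je_j\le\|f\|_2\Big(6\Theta^2\sum c_j^2\Big)^{1/2},
$$

that is, $\sum c_j^2\le6\Theta^2\|f\|_2^2$. Take the supremum over $k_0,\dots,k_J$ and let $J\to\infty$. ∎

## 3. Embedding the integrated squared error in Brownian motion

Let $X_1,X_2,\dots$ be i.i.d. with density $f\in L^2$. The projection estimator at the integer level $j_n\ge0$ is

$$
f_n(x)=\frac{2^{j_n}}n\sum_{i=1}^nK(2^{j_n}x,2^{j_n}X_i)=\sum_k\Big(\frac1n\sum_{i=1}^n\phi_{j_nk}(X_i)\Big)\phi_{j_nk}(x).
$$

For a fixed level $j$, define random vectors in $\ell^2(\mathbb Z)$, whose norm we denote by $|\cdot|$, by

$$
\xi_i=2^{-j/4}\big(\phi_{jk}(X_i)\big)_{k\in\mathbb Z},\qquad Y_i=\xi_i-E\xi_i,\qquad S_m=Y_1+\dots+Y_m .
$$

Let $\Gamma=E(Y_1\otimes Y_1)$ be the covariance operator, and let $v_j=\operatorname{tr}\Gamma^2=E\langle Y_1,Y_2\rangle^2$. We need three facts:

$$
|Y_i|^2\le b:=4\Theta^22^{j/2},\qquad \|\Gamma\|\le\Theta\omega_j,\qquad \lim_{j\to\infty}v_j=\|f\|_2^2. \tag{4}
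$$

The first is immediate from (2). For the second, Cauchy–Schwarz and (2) give, for $a\in\ell^2$,

$$
\langle\Gamma a,a\rangle\le E\langle a,\xi_1\rangle^2\le2^{-j/2}E\Big[\sum_k|\phi_{jk}(X_1)|\sum_ka_k^2|\phi_{jk}(X_1)|\Big]\le\Theta\omega_j|a|^2 .
$$

For the third, write $\Gamma=E(\xi_1\otimes\xi_1)-E\xi_1\otimes E\xi_1$. The squared Hilbert–Schmidt norm of the first operator is $E\langle\xi_1,\xi_2\rangle^2=2^jEK^2(2^jX_1,2^jX_2)$, which tends to $\|f\|_2^2$ by Lemma 1. The Hilbert–Schmidt norm of the second is $|E\xi_1|^2\le2^{-j/2}\|f\|_2^2$, by Bessel's inequality. This proves (4).

Fix $j_*$ such that $v_j\ge\|f\|_2^2/2$ for all $j\ge j_*$. For these $j$ put

$$
Z_{j,m}=\sqrt{2/v_j}\sum_{1\le l<i\le m}\langle Y_l,Y_i\rangle,\qquad D_{j,m}=\sum_{i=1}^m\big(|Y_i|^2-E|Y_i|^2\big),\qquad \Delta_{j,n}=\frac{2^j}n+\omega_j^2 .
$$

By (1) and Parseval's identity at level $j=j_n\ge j_*$,

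$$
n2^{-j_n/2}I_n=\frac{|S_n|^2-E|S_n|^2}n=\sqrt{2v_{j_n}}\,\frac{Z_{j_n,n}}n+\frac{D_{j_n,n}}n. \tag{5}
$$

Below, $C$ denotes constants that do not depend on $j$, $m$ or $n$. The diagonal term is controlled by Kolmogorov's inequality: for $y>0$,

$$
P\Big(\max_{m\le n}|D_{j,m}|>yn\Big)\le\frac{b^2}{y^2n}\le\frac{C\Delta_{j,n}}{y^2}. \tag{6}
$$

For the main term we use the following classical result (Strassen, 1967; Hall and Heyde, 1980, Theorem A.1).

**Skorokhod embedding.** *Let $(M_m)_{0\le m\le n}$ be a martingale with $M_0=0$ and finite fourth moments. On some probability space there are a standard Brownian motion $W$, a filtration $(\mathcal G_m)$ and adapted random variables $0=T_0\le T_1\le\dots\le T_n$ such that $(W(T_m))_{m\le n}$ has the law of $(M_m)_{m\le n}$. Moreover, with $\tau_i=T_i-T_{i-1}$ and $\zeta_i=W(T_i)-W(T_{i-1})$,*

$$
E(\tau_i\mid\mathcal G_{i-1})=E(\zeta_i^2\mid\zeta_1,\dots,\zeta_{i-1}),\qquad E\tau_i^2\le C_0E\zeta_i^4,
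$$

*where $C_0$ is a universal constant.*

**Proposition 1.** *For each $j\ge j_*$ and $n\ge1$ there are a standard Brownian motion $W$ and random times $0\le T_1\le\dots\le T_n$ such that $(Z_{j,m}/n)_{m\le n}$ has the law of $(W(T_m))_{m\le n}$ and*

$$
E(T_m-1)^2\le C\big[\Delta_{j,n}+(1-m/n)^2\big],\qquad 1\le m\le n. \tag{7}
$$

**Proof.** Write $v=v_j$, $c=\sqrt{2/v}\,/n$ and $d_i=\langle S_{i-1},Y_i\rangle$. Then $Z_{j,m}/n=c\sum_{i\le m}d_i$ is a martingale in $m$, and

$$
q_i:=E(d_i^2\mid X_1,\dots,X_{i-1})=\langle\Gamma S_{i-1},S_{i-1}\rangle,\qquad Eq_i=(i-1)v .
$$

By (4), $E\langle Y_1,Y_2\rangle^4\le b^2v$. Given $Y_i$, the variable $d_i$ is a sum of $i-1$ i.i.d. centered terms, so

$$
Ed_i^4\le3n^2E\langle Y_1,Y_2\rangle^4\le3n^2b^2v. \tag{8}
$$

Next, the summands in

$$
q_i=\sum_{l<i}\langle\Gamma Y_l,Y_l\rangle+2\sum_{l<l'<i}\langle\Gamma Y_l,Y_{l'}\rangle
$$

are uncorrelated. Since $\langle\Gamma Y_1,Y_1\rangle=E(\langle Y_1,Y_2\rangle^2\mid Y_1)$, its second moment is at most $b^2v$. Also $E\langle\Gamma Y_1,Y_2\rangle^2=\operatorname{tr}\Gamma^4\le\|\Gamma\|^2v$. Therefore

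$$
\operatorname{Var}q_i\le nb^2v+2n^2\|\Gamma\|^2v. \tag{9}
$$

Now embed the martingale $Z_{j,m}/n$, and let $\rho_i=E(\tau_i\mid\mathcal G_{i-1})$. This variable has the law of $c^2E(q_i\mid d_1,\dots,d_{i-1})$. Hence $E\rho_i=2(i-1)/n^2$ and, by Jensen's inequality, $\operatorname{Var}\rho_i\le c^4\operatorname{Var}q_i$. Write

$$
T_m-ET_m=\sum_{i\le m}(\tau_i-\rho_i)+\sum_{i\le m}(\rho_i-E\rho_i).
$$

The terms of the first sum are orthogonal, with second moments at most $E\tau_i^2\le C_0c^4Ed_i^4$. To the second sum we apply Cauchy–Schwarz. By (8), (9) and (4),

$$
\operatorname{Var}T_m\le2C_0c^4\sum_{i\le n}Ed_i^4+2nc^4\sum_{i\le n}\operatorname{Var}q_i\le\frac Cv\Big(\frac{b^2}n+\|\Gamma\|^2\Big)\le C\Delta_{j,n}.
$$

Finally, $ET_m=m(m-1)/n^2$, so $0\le1-ET_m\le2(1-m/n)+1/n$. Since $n^{-2}\le\Delta_{j,n}$, (7) follows. ∎

The reflection principle gives

$$
P\Big(\sup_{t\le s}|W(t)|>y\Big)\le2e^{-y^2/(2s)},\qquad s,y>0. \tag{10}
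$$

Apply (10) forwards and backwards from time $1$, and bound $P(|T_m-1|>\varepsilon)$ by (7) and Chebyshev's inequality. For $0<\varepsilon<1$ and $y>0$ this yields

$$
P\big(|W(T_m)-W(1)|>y\big)\le4e^{-y^2/(2\varepsilon)}+\frac C{\varepsilon^2}\big[\Delta_{j,n}+(1-m/n)^2\big]. \tag{11}
$$

The pair $(W,T)$ depends on $j$ and $n$. We use it only to estimate probabilities, so no relation between different embeddings is needed.

## 4. The CLT and the LIL for the integrated squared error

**Theorem 1.** *Let $\phi$ satisfy* (a) *and* (b)*, let $f$ be a probability density in $L^2(\mathbb R)$, and set $\sigma^2=2\int f^2$.*

(i) *If $j_n\to\infty$ and $2^{j_n}/n\to0$, then*

$$
\frac{n2^{-j_n/2}}\sigma I_n\xrightarrow{\ d\ }N(0,1).
$$

(ii) *If $2^{j_n}\asymp n^\delta$ for some $\delta\in(0,1)$, that is, $j_n=\delta\log_2n+O(1)$, then for each choice of sign*

$$
\limsup_{n\to\infty}\ \pm\frac{n2^{-j_n/2}}{\sigma\sqrt{2\log\log n}}\,I_n=1\qquad\text{a.s.}
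$$

**Proof.** In both cases $\sqrt{2v_{j_n}}\to\sigma$, by (4). We consider only indices large enough for all levels involved to be at least $j_*$.

*The CLT.* By Lemma 2, $\Delta_{j_n,n}\to0$. So $D_{j_n,n}/n\to0$ in probability, by (6). In (11) take $m=n$ and $j=j_n$, and let $n\to\infty$ and then $\varepsilon\to0$. This shows that $P(|W(T_n)-W(1)|>y)\to0$ for every $y>0$. Thus $Z_{j_n,n}/n$ converges in law to $N(0,1)$, and (i) follows from (5).

*The upper bound in the LIL.* Write $L(n)=\sqrt{2\log\log n}$. Fix $\theta\in(1,2)$, and let $n_k=\lceil\theta^k\rceil$ and $\mathcal J_k=\{j_n:n_{k-1}<n\le n_k\}$. All elements of $\mathcal J_k$ lie within a fixed distance of $k\delta\log_2\theta$. Hence the sets $\mathcal J_k$ have bounded cardinality, and each $j$ belongs to a bounded number of them. By Lemma 2,

$$
\sum_k\sum_{j\in\mathcal J_k}\Delta_{j,n_k}\le C\sum_k\theta^{-(1-\delta)k}+C\sum_j\omega_j^2<\infty. \tag{12}
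$$

For $j\in\mathcal J_k$, Proposition 1 with $n=n_k$ and (10) give

$$
\begin{aligned}
P\Big(\max_{m\le n_k}|Z_{j,m}|>\theta n_kL(n_k)\Big)&\le P(T_{n_k}>\theta)+P\Big(\sup_{t\le\theta}|W(t)|>\theta L(n_k)\Big)\\
&\le\frac{C\Delta_{j,n_k}}{(\theta-1)^2}+\frac2{(\log n_k)^{\theta}} .
\end{aligned}
$$

These bounds are summable over $k$ and $j\in\mathcal J_k$, and so are the bounds (6) with $n=n_k$ and $y=1$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $n_{k-1}<n\le n_k$,

$$
|Z_{j_n,n}|\le\theta n_kL(n_k),\qquad |D_{j_n,n}|\le n_k .
$$

Since $n_k/n_{k-1}\to\theta$, and $\theta$ can be taken arbitrarily close to $1$, we conclude that

$$
\limsup_n\frac{|Z_{j_n,n}|}{nL(n)}\le1\quad\text{and}\quad D_{j_n,n}=O(n)\qquad\text{a.s.} \tag{13}
$$

*The lower bound in the LIL.* Let $r_k=k^k$, $m_k=r_k-r_{k-1}$ and $L_k=L(r_k)$. Then $1-m_k/r_k\le1/k$. The levels $j_{r_k}$ are eventually strictly increasing, so Lemma 2 gives

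$$
\sum_k\Delta_{j_{r_k},r_k}<\infty. \tag{14}
$$

At level $j=j_{r_k}$, let $A_k=Z_{j,r_k}/r_k$. Let $A_k'$ be the statistic $Z_{j,m_k}/r_k$ computed from the observations $X_{r_{k-1}+1},\dots,X_{r_k}$. The variables $A_k'$ are independent.

Since $A_k$ is a symmetric function of $X_1,\dots,X_{r_k}$, we may list these $m_k$ observations first. It follows that $(A_k',A_k)$ has the law of $(Z_{j,m_k},Z_{j,r_k})/r_k$. By Proposition 1 with $n=r_k$, this is the law of $(W(T_{m_k}),W(T_{r_k}))$.

Fix $\eta\in(0,1/4)$ and put

$$
p_k=P\big(|W(T_{m_k})-W(1)|>\eta L_k\big)+P\big(|W(T_{r_k})-W(1)|>\eta L_k\big).
$$

By (11) with $\varepsilon=\eta^2/2$,

$$
p_k\le8(\log r_k)^{-2}+C\eta^{-4}\big(\Delta_{j_{r_k},r_k}+k^{-2}\big),
$$

so $\sum p_k<\infty$ by (14). Now

$$
P\big(|A_k-A_k'|>2\eta L_k\big)\le p_k .
$$

Also, because $\log P(W(1)>x)\sim-x^2/2$ as $x\to\infty$, for either sign and all large $k$,

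$$
P\big(\pm A_k'>(1-2\eta)L_k\big)\ge P\big(W(1)>(1-\eta)L_k\big)-p_k\ge(k\log k)^{-(1-\eta)}-p_k .
$$

The last expression is the general term of a divergent series. By the two Borel–Cantelli lemmas, almost surely $|A_k-A_k'|\le2\eta L_k$ for all large $k$, and $\pm A_k'>(1-2\eta)L_k$ for infinitely many $k$. Thus $\limsup_k\pm A_k/L_k\ge1-4\eta$ a.s. Letting $\eta\to0$ and combining this with (13) and (5) proves (ii). ∎

**Remark 1.** Lu (2013, conditions (B1) and (B2)) assumes $2^{j_n}\asymp n^\delta$ with $\delta<1/3$, and also that $j_n$ is constant on suitable blocks. Theorem 1(ii) covers all such sequences, and it requires no compact support or bounded variation of $\phi$. We compare the conditions on $j_n$ with those of Lu, whose theorem Giné and Madych (2014) extend, because only the opening part of the latter paper, which does not display these conditions, was available to us.

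**Remark 2.** The proof of (ii) allows more general levels. It uses only that $j_n\to\infty$, that the cardinalities of the $\mathcal J_k$ are bounded, and that the series in (12) and (14) converge. With $\mathcal D_k=\{j_n:2^{k-1}<n\le2^k\}$, these properties hold whenever

$$
j_n\to\infty,\qquad \sup_k\#\mathcal D_k<\infty,\qquad \sum_k\sum_{j\in\mathcal D_k}\big(2^{j-k}+\omega_j^2\big)<\infty .
$$

Indeed, each block $(n_{k-1},n_k]$ meets a bounded number of dyadic blocks and conversely, and the $r_k$ lie in distinct dyadic blocks.

If $f\in L^p$ with $2<p<\infty$, Hölder's inequality gives $\omega_j^2\le C2^{-j(p-2)/p}$. For such $f$, the LIL therefore holds whenever $\sup_k\#\mathcal D_k<\infty$ and, for all large $n$, $(\log n)^\alpha\le2^{j_n}\le n/(\log n)^\beta$ with some $\alpha>p/(p-2)$ and $\beta>1$.
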